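# Exact Worst-Case Error of Closed Form Graph Laplacian Estimation Under Cyclic Topology Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimating edge weights from data is a basic step in graph signal processing. On a tree, the Gaussian maximum likelihood weight of an edge is the reciprocal of the mean square difference across it. Lu and Ortega proposed using this formula on graphs with cycles as well. In this paper, we determine how wrong it can then be, for every topology. Merge the nodes into one cluster, two adjacent clusters at a time, and record how many edges each merge absorbs. We prove that the eigenvalues of the closed form Laplacian relative to the optimal one are weakly majorized by an average of these integer vectors, and that each such vector is approached by single-sample data. This gives the exact worst case of every monotone convex spectral loss. In particular, the best spectral approximation factor is the size of the largest bond of the graph. For data whose optimal weights are all positive, we also find the exact worst objective gap, and we show that a reweighted tree formula is minimax among all rules that treat each edge separately. As an example, we show that on image grids no rule with a bounded window can improve the order of the spectral factor.

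## 1. Introduction

Graph signal processing [1] builds transforms and filters from a graph Laplacian, whose weights often have to be learned from data. Given a topology $\mathcal G=(\mathcal V,\mathcal E)$ with $n$ nodes and $m$ edges, and samples $x_1,\dots,x_N$, the combinatorial graph Laplacian (CGL) estimation problem [2] is

$$
\underset{u\ge 0}{\text{minimize}}\quad J(u):=-\log\det\big(L(u)+\mathbf 1\mathbf 1^T/n\big)+\sum_{e\in\mathcal E}u_eh_e. \tag{1}
$$

Here $L(u)$ is the Laplacian with weights $u$, and for a regularization parameter $\alpha\ge0$,

$$
h_e=\frac1N\sum_{p=1}^N\big(x_p(i)-x_p(j)\big)^2+2\alpha,\qquad e=(i,j).
$$

Let $L^*=L(u^*)$ be the solution. Lu and Ortega [3] showed that, on a tree, $L^*$ is the Laplacian $\hat L$ with weights

$$
\hat u_e=1/h_e. \tag{2}
$$

They then applied (2) to cyclic graphs, including pixel graphs, and observed that it is more accurate when the graph is sparse.

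In this work, we ask two questions. 1) Which property of the topology determines how far $\hat L$ can be from $L^*$? 2) Could another equally local formula do better?

Our contributions are the following. Firstly, we show that the worst-case error is determined by the numbers of edges absorbed when the nodes are merged successively (Theorems 1 and 2). One consequence is

$$
L^*\preceq \hat L\preceq b(\mathcal G)\,L^*,
$$

where $b(\mathcal G)$ is the largest size of a *bond*, that is, a cut with both sides connected. This constant is optimal for every graph. Secondly, we solve the minimax problem over all edgewise rules, for data with $u^*>0$ (Theorem 3). Finally, we give a lower bound for all window-based rules on images (Theorem 4).

The closest earlier results are in [3] and [4]. Theorem 3 of [3] bounds the objective gap of (2). That bound involves the unknown $u^*$, and it is unbounded over the data already on a triangle (Section 4.1). Pavez and Ortega [4] proved that $u_e^*\le 1/h_e$ on every graph. This gives $L^*\preceq\hat L$, and with a trace argument it gives $\hat L\preceq(m-n+2)L^*$. Our factor is strictly smaller unless $\mathcal G$ splits into two induced trees, and our result controls all the eigenvalues jointly. Other work concerns consistency of $L^*$ [5], exact formulas on chordal graphs without sign constraints [6, 7], and sparsification of an already computed $L^*$ [8].

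Our main tool is the monotone coupling of determinantal measures due to Lyons [9]. Determinantal sampling from eigenspaces has also been used in column subset selection [11]. We know of no earlier majorization theorem or exact worst-case analysis for (2) on general topologies.

Section 2 fixes notation. Section 3 contains the main results, and Section 4 applies them to specific topologies and to images. Section 5 concludes, and two proofs are given in the appendix.

## 2. Preliminaries

The graph $\mathcal G$ is simple and connected, with $n\ge2$, and we put $r=n-1$. The incidence vector $\xi_e$ of $e=(i,j)$ has entries $1$ at $i$ and $-1$ at $j$, so $L(u)=\sum_eu_e\xi_e\xi_e^T$. Quotients and inequalities between vectors are entrywise.

We fix $\alpha\ge0$. The data enter through $h_e=\xi_e^TS\xi_e+2\alpha$, where $S=\sum_px_px_p^T/N$ can be any positive semidefinite matrix. We always assume $h>0$. Then (1) has a minimizer [5], which is unique by strict convexity. Let $R_e=\xi_e^T(L^*)^\dagger\xi_e$ be its effective resistances. Among weights with connected support, $u^*$ is characterized by the optimality conditions [4]

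$$
R_e\le h_e,\qquad\text{with equality if }u_e^*>0. \tag{3}
$$

They imply [4]

$$
0\le u_e^*h_e\le1,\qquad \sum_eu_e^*h_e=r. \tag{4}
$$

We call the data *interior* if $u^*>0$. These are exactly the data for which the problem as posed in [3], with the constraint $u>0$, has a minimizer.

The *relative spectrum* $\lambda(L)$ of a Laplacian $L$ lists, in increasing order, the $r$ eigenvalues of $(L^*)^{\dagger/2}L(L^*)^{\dagger/2}$ on $\mathbf 1^\perp$. A *loss* is a symmetric, convex, lower semicontinuous function $\Phi:[0,\infty)^r\to(-\infty,\infty]$. It is *monotone* if it is nondecreasing in each coordinate on $[1,\infty)^r$. Monotone losses include Stein's loss $\sum_k(\lambda_k-1-\log\lambda_k)$, its symmetrized version, and every unitarily invariant norm of the relative error $(L^*)^{\dagger/2}(L-L^*)(L^*)^{\dagger/2}$.

For $y,y'\in\mathbb R^r$, we write $y\prec y'$ ($y$ is majorized by $y'$) if their totals agree and, for every $k$, the sum of the $k$ smallest entries of $y$ is at least that of $y'$. Equivalently, $y$ is a convex combination of permutations of $y'$ [12, Ch. II].

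A *merge sequence* $\sigma$ starts from the partition of $\mathcal V$ into singletons. At step $k=1,\dots,r$, it unites two clusters $A_k,A_k'$ that are joined by at least one edge. Let $D_k$ be the set of all edges between them. The sets $D_k$ partition $\mathcal E$. The *profile* of $\sigma$, and its weighted version for $a\in[0,\infty)^{\mathcal E}$, are

$$
d(\sigma)=\big(|D_k|\big)_{k=1}^r,\qquad d^a(\sigma)=\Big(\sum_{e\in D_k}a_e\Big)_{k=1}^r.
$$

Every partition of $\mathcal V$ into connected parts occurs in some merge sequence.

## 3. Cyclic Graph Weight Estimation

We associate random edge sets with $L^*$ in Section 3.1 and use them to prove the main result in Section 3.2. Section 3.3 treats particular losses, and Section 3.4 compares (2) with other rules.

### 3.1. Representation with Determinantal Measures

Identify $\mathbf 1^\perp$ isometrically with $\mathbb R^r$, and set

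$$
z_e=(L^*)^{\dagger/2}\xi_e,\qquad v_e=z_e/\sqrt{R_e}.
$$

Each $v_e$ is a unit vector. The $m\times r$ matrix $Z$ with rows $\sqrt{u_e^*}\,z_e^T$ satisfies $Z^TZ=I$.

Let $H\subseteq\mathbb R^{\mathcal E}$ be a $k$-dimensional subspace, and let the columns of $W$ be an orthonormal basis of $H$. Write $W_{\mathcal T}$ for the rows indexed by $\mathcal T\subseteq\mathcal E$. By the Cauchy–Binet formula,

$$
\mathbb P^H(\mathcal T)=\det(W_{\mathcal T})^2
$$

is a probability distribution on the $k$-subsets of $\mathcal E$. It does not depend on the choice of basis.

**Lemma 1** (Lyons [9]; see [10, Theorem 2.7] and the paragraph before it)**.** *If $H\subseteq H'$, there is a coupling of $\mathcal T\sim\mathbb P^H$ and $\mathcal T'\sim\mathbb P^{H'}$ such that $\mathcal T\subseteq\mathcal T'$ almost surely.*

We take $H=ZU$, where $U\subseteq\mathbb R^r$ has an orthonormal basis $Q=(q_1,\dots,q_k)$. Then $\mathbb P^{ZU}(\mathcal T)=\det(Z_{\mathcal T}Q)^2$. If this is positive, the rows of $Z_{\mathcal T}$ are independent, so $\mathcal T$ is a forest on which $u^*$ is positive.

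The key estimate bounds the probability that a vector is *spanned* by the sample.

**Lemma 2.** *For every unit vector $v\in\mathbb R^r$,*

$$
\mathbb P^{ZU}\big(v\in\operatorname{span}\{z_e:e\in\mathcal T\}\big)\le\|Q^Tv\|^2.
$$

*Proof.* Choose the basis so that $q_2,\dots,q_k\perp v$. Write $q_1=\beta v+y$ with $y\perp v$. Then $\beta^2=\|Q^Tv\|^2$.

Suppose that $\mathcal T$ has positive probability and spans $v$. Then $v=Z_{\mathcal T}^T\gamma$ for some $\gamma\ne0$, and

$$
\gamma^TZ_{\mathcal T}\,(y,q_2,\dots,q_k)=v^T(y,q_2,\dots,q_k)=0.
$$

Thus $Z_{\mathcal T}(y,q_2,\dots,q_k)$ is singular. Linearity of the determinant in its first column gives

$$
\det(Z_{\mathcal T}Q)=\beta\det(Z_{\mathcal T}Q'),\qquad Q'=(v,q_2,\dots,q_k).
$$

The columns of $ZQ'$ are orthonormal, so the sum of $\det(Z_{\mathcal T}Q')^2$ over all $k$-subsets is $1$. The probability in question is therefore at most $\beta^2$. ∎

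### 3.2. Exact Worst-Case Error

Fix $a\ge0$. The relative spectrum $\mu=\lambda(L(a/R))$ is the spectrum of

$$
M=\sum_ea_ev_ev_e^T.
$$

Choose orthonormal eigenvectors $q_1,\dots,q_r$ of $M$ for $\mu_1\le\dots\le\mu_r$. Put $Q_k=(q_1,\dots,q_k)$, and let $U_k$ be its column space.

Apply Lemma 1 to each pair $ZU_k\subset ZU_{k+1}$, and join the couplings into a Markov chain. This gives random edge sets

$$
\mathcal T_1\subset\mathcal T_2\subset\dots\subset\mathcal T_r,\qquad \mathcal T_k\sim\mathbb P^{ZU_k}.
$$

Each $\mathcal T_k$ is a forest with $k$ edges, so the components of these forests form a random merge sequence $\sigma$.

Let $F_k=D_1\cup\dots\cup D_k$, with $F_0=\emptyset$. An edge $e$ belongs to $F_k$ exactly when its endpoints are connected in $\mathcal T_k$. This happens exactly when $v_e\in\operatorname{span}\{z_{e'}:e'\in\mathcal T_k\}$. By Lemma 2,

$$
\sum_{j=1}^k\mathbb E\,d_j^a(\sigma)=\sum_ea_e\,\mathbb P(e\in F_k)\le\sum_ea_e\|Q_k^Tv_e\|^2=\operatorname{tr}(Q_k^TMQ_k)=\sum_{j=1}^k\mu_j. \tag{5}
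$$

The left side is at least the sum of the $k$ smallest entries of $\mathbb E\,d^a(\sigma)$. For $k=r$, both sides equal $\sum_ea_e$. Hence $\mu\prec\mathbb E\,d^a(\sigma)$.

Finally, (3) and (4) give $L^*\preceq\hat L\preceq L(1/R)$, and $h=R$ for interior data. We have proved the following.

**Theorem 1.** *For all data and all $a\ge0$, there is a random merge sequence $\sigma$ such that*

$$
\lambda\big(L(a/R)\big)\prec\mathbb E\,d^a(\sigma).
$$

*Moreover, $\mathbf 1\le\lambda(\hat L)\le\lambda(L(1/R))$, and the second inequality is an equality for interior data.*

The proof applies to any positive costs $h$. It therefore covers generalized Laplacians too, by treating each self-loop as an edge to an added ground node.

Next, we show that every profile occurs as a limit. Fix $\sigma$ and define the Haar vectors

$$
f_k=\frac{|A_k'|\,\mathbf 1_{A_k}-|A_k|\,\mathbf 1_{A_k'}}{|A_k|+|A_k'|}.
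$$

For $j>k$, the vector $f_j$ is constant on $A_k\cup A_k'$. Hence the $f_k$ form an orthogonal basis of $\mathbf 1^\perp$. For $e\in D_k$, we also have $\xi_e^Tf_j=0$ when $j>k$, and $\xi_e^Tf_k=\pm1$.

Put $Y=(t^{1/2}f_1,\dots,t^{r/2}f_r)$, and let $\delta_k$ be the $k$th standard basis vector of $\mathbb R^r$. As $t\to\infty$,

$$
t^{-k/2}\,Y^T\xi_e\to\pm\delta_k\qquad(e\in D_k). \tag{6}
$$

Call a family of data indexed by $t$ *adapted to $\sigma$* if $h_e/t^k\to1$ for all $k$ and all $e\in D_k$.

**Lemma 3.** *For every adapted family and every $a\ge0$,*

$$
Y^TL^*Y\to I,\qquad Y^TL(a/h)Y\to\operatorname{diag}\big(d^a(\sigma)\big). \tag{7}
$$

*Consequently, $\lambda(L(a/h))$ tends to the increasing rearrangement of $d^a(\sigma)$. There is an adapted family with $N=1$, and there is one consisting of interior data.*

*Proof.* The second limit follows directly from (6).

For the first, take any sequence $t\to\infty$. By (4), it has a subsequence on which every $u_e^*h_e$ converges. On this subsequence, (6) gives $Y^TL^*Y\to\operatorname{diag}(\pi_1,\dots,\pi_r)$, where

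$$
\pi_k=\lim\sum_{e\in D_k}u_e^*h_e,\qquad\sum_k\pi_k=r.
$$

For $e\in D_k$, the Cauchy–Schwarz inequality and (3) give

$$
1=(\xi_e^Tf_k)^2\le R_e\,f_k^TL^*f_k\le h_e\,f_k^TL^*f_k\to\pi_k.
$$

Thus every $\pi_k$ equals $1$, which proves (7). The relative spectrum consists of the generalized eigenvalues of the two matrices in (7), so it converges as claimed.

The single sample $x=\sum_kt^{k/2}f_k$ is adapted, by (6).

For interior data, put $w_e=t^{-k}/|D_k|$ on $D_k$. Then $Y^TL(w)Y\to I$ by (6). Since $L(w)^\dagger=Y(Y^TL(w)Y)^{-1}Y^T$, we obtain $t^{-k}\xi_e^TL(w)^\dagger\xi_e\to1$ on $D_k$. The matrix

$$
S=L(w)^\dagger-\alpha(I-\mathbf 1\mathbf 1^T/n)
$$

is positive semidefinite for large $t$, because $w\to0$. It gives $h_e=\xi_e^TL(w)^\dagger\xi_e$, so the family is adapted, and $u^*=w>0$ by (3). ∎

We can now state the main result.

**Theorem 2.** *Let $\Phi$ be a loss.*

*(a) For every $a\ge0$,*

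$$
\sup_{\text{interior data}}\Phi\big(\lambda(L(a/h))\big)=\max_\sigma\Phi\big(d^a(\sigma)\big).
$$

*(b) If $\Phi$ is monotone, then*

$$
\sup_{\text{all data}}\Phi\big(\lambda(\hat L)\big)=\sup_{\text{data with }N=1}\Phi\big(\lambda(\hat L)\big)=\max_\sigma\Phi\big(d(\sigma)\big).
$$

*Proof.* By Theorem 1, $\lambda(L(a/R))$ is a convex combination of permutations of the vectors $d^a(\sigma)$. Its loss is therefore at most $\max_\sigma\Phi(d^a(\sigma))$. This gives the upper bound in (a), where $h=R$. Monotonicity and the last statement of Theorem 1 give the upper bound in (b). The lower bounds follow from Lemma 3 and lower semicontinuity. ∎

For interior data, the Gram matrix of the $v_e$ is the correlation matrix of the edge differences $x(i)-x(j)$ under $x\sim\mathcal N(0,(L^*)^\dagger)$. Our result thus also describes Gaussian Markov random fields on $\mathcal G$. As the positive weights vary, the nonzero spectra of these correlation matrices, taken in all orders, have the same closed convex hull as the permuted profiles.

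### 3.3. Case Study: Spectral Factor, Objective Gap and Graph Frequencies

For $1\le k\le r$, let $b_k(\mathcal G)$ be the largest number of edges between different parts of a partition of $\mathcal V$ into $k+1$ connected parts. Thus $b_1(\mathcal G)=b(\mathcal G)$.

**Corollary 1.** *The supremum, over all data, of the sum of the $k$ largest entries of $\lambda(\hat L)$ is $b_k(\mathcal G)$. In particular, $L^*\preceq\hat L\preceq b(\mathcal G)L^*$, and $b(\mathcal G)$ cannot be decreased, even for $N=1$.*

*Proof.* By Theorem 1 and (5), the sum is at most $\mathbb E(m-|F_{r-k}|)$. After $r-k$ merges there are $k+1$ connected clusters, so this is at most $b_k(\mathcal G)$. Conversely, apply Lemma 3 to a merge sequence that passes through an optimal partition. ∎

For $k=1$ alone, the upper bound can also be derived from the spanning two-forest expansion of the inverse Laplacian [13] and the Cauchy–Schwarz inequality.

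The largest bond has no polynomial-time constant-factor approximation unless $\mathrm P=\mathrm{NP}$ [14]. The same is therefore true of the worst-case spectral factor of (2).

For the objective function, define

$$
P(\mathcal G)=\min_\sigma\prod_{k=1}^r|D_k|.
$$

We allow a scale factor $s>0$, since the experiments in [3] normalize the weights.

**Corollary 2.** *For every $s>0$,*

$$
\sup_{\text{interior data}}\big[J(s\hat u)-J(u^*)\big]=sm-r-r\log s-\log P(\mathcal G).
$$

*The value is $m-n+1-\log P(\mathcal G)$ at $s=1$. It is smallest at $s=r/m$, where it equals $r\log(m/r)-\log P(\mathcal G)$.*

*Proof.* By (4), the gap equals $sm-r-r\log s-\sum_k\log\lambda_k(\hat L)$ for all data. Apply Theorem 2(a) to $\Phi(\lambda)=-\sum_k\log\lambda_k$. ∎

This loss is not monotone, and the interior assumption is needed (Section 4.1). Over all data, the same identity places the worst gap at $s=1$ between $m-r-\log P(\mathcal G)$ and $m-r$. We do not determine it exactly.

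The result also applies to the graph frequencies. Let $\kappa_k$ be the $k$th smallest nonzero eigenvalue of $\hat L$ divided by that of $L^*$.

**Corollary 3.** *Theorem 2(b) remains true with $\kappa$ in place of $\lambda(\hat L)$.*

*Proof.* The Gel'fand–Naimark theorem [12, Sec. III.4] gives $\log\kappa\prec\log\lambda(\hat L)$. So $\log\kappa$ is a convex combination of permutations of $\log\lambda(\hat L)$. By the arithmetic–geometric mean inequality, $\kappa$ lies between $\mathbf 1$ and the same combination of permutations of $\lambda(\hat L)$. Hence $\Phi(\kappa)\le\Phi(\lambda(\hat L))$.

For an adapted family, (7) places $L^*$ between $1-o(1)$ and $1+o(1)$ times $\sum_kt^{-k}f_kf_k^T/\|f_k\|^4$ in the semidefinite order. Its nonzero eigenvalues are thus asymptotic to $t^{-k}/\|f_k\|^2$. Likewise, those of $\hat L$ are asymptotic to $|D_k|\,t^{-k}/\|f_k\|^2$. Both lists decrease in $k$ for large $t$, so $\kappa$ tends to a permutation of $d(\sigma)$. ∎

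### 3.4. Error Bound for Other Edgewise Rules

An *edgewise rule* sets $u_e=\phi_e(h_e)$, for Borel functions $\phi_e:(0,\infty)\to[0,\infty)$ that may depend on the whole topology. Examples are (2), Gaussian kernel weights and bilateral weights [15].

**Theorem 3.** *Let $\Phi$ be a loss such that $\Phi(\lambda)\to\infty$ as $\max_k\lambda_k\to\infty$. Then*

$$
\inf_{\phi}\ \sup_{\text{interior data}}\Phi\big(\lambda(L(\phi(h)))\big)=\min_{a\ge0}\ \max_\sigma\Phi\big(d^a(\sigma)\big).
$$

*The infimum is attained by a rule of the form $u_e=a_e/h_e$. If $\mathcal G$ is edge-transitive, $a$ can be taken constant.*

The proof is in Appendix A.1. We note two consequences.

First, suppose that an edgewise rule satisfies $cL^*\preceq L(\phi(h))\preceq CL^*$ for all interior data, with constants $0<c\le C$. Apply Theorem 3 to $\Phi(\lambda)=\max_k\operatorname{dist}(\lambda_k,[c,C])$. It gives an $a$ for which all entries of all $d^a(\sigma)$ lie in $[c,C]$. Every single edge occurs as some $D_1$, and every bond occurs as some $D_r$. Hence $C/c\ge b(\mathcal G)$, so (2) has the best spectral factor among edgewise rules on every graph.

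Second, for interior data, $J(u)-J(u^*)$ equals Stein's loss of $\lambda(L(u))$. By Corollary 2, the rule $u_e=r/(mh_e)$ therefore minimizes the worst objective gap over interior data on every edge-transitive graph.

## 4. Examples

### 4.1. Specific Topologies

Table 1 lists the constants in Corollaries 1 and 2 for several families.

**Table 1.** Exact worst-case constants.

| Topology | $m-r$ | $b(\mathcal G)$ | $P(\mathcal G)$ |
|---|---|---|---|
| Tree | $0$ | $1$ | $1$ |
| Cactus with $c\ge1$ cycles | $c$ | $2$ | $2^c$ |
| $K_n$, with $n$ a power of two | $\binom{n-1}{2}$ | $n^2/4$ | $4^{n-1}/n^2$ |
| $\ell\times\ell$ grid | $(\ell-1)^2$ | $(\ell-1)^2+1$ | $(\ell-1)^2+1$ |

*Cacti.* A cactus is a connected graph in which every edge lies on at most one cycle. Its bonds have at most two edges, so each profile consists of $m-r$ twos and otherwise ones. Any other connected graph has two nodes joined by three edge-disjoint paths, and a bond separating them has at least three edges. Thus (2) is always within a factor of two of the optimum precisely on cacti, however many cycles they have.

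*The triangle.* Take $\alpha=0$ and $h=(1,1,\eta)$ with $0<\eta<2$. Then

$$
u^*=\Big(\frac2{4-\eta},\ \frac2{4-\eta},\ \frac{2(2-\eta)}{\eta(4-\eta)}\Big),
$$

and the relative eigenvalues are $1+\eta/2$ and $2-\eta/2$. They sweep the open segment between the permuted profiles $(1,2)$ and $(2,1)$.

The objective gap stays below $1-\log2$. In contrast, the bound in [3, Theorem 3] contains the term $\log(1/(2-\eta))$ for $\eta>1$, and diverges as $\eta\to2$.

The sample $x=(0,1,2)$ gives $u^*=(1,1,0)$ and $\lambda(\hat L)=(1,3/2)$. Its gap exceeds $1-\log2$, so Corollary 2 requires interior data.

*Complete graphs.* Here $|D_k|=|A_k||A_k'|$, and $b_k(K_n)$ is the number of edges of the Turán graph with $k+1$ parts. Considering the last merge gives

$$
P(K_n)=\min_{i+j=n,\ i,j\ge1}ij\,P(K_i)P(K_j),\qquad P(K_1)=1.
$$

By induction and $ij\le n^2/4$, we get $P(K_n)\ge4^{n-1}/n^2$, with equality when $n$ is a power of two.

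The graph $K_6$ shows that Theorem 1 is stronger than all the bounds of Corollary 1 together. Its sorted profiles are

$$
(1,1,2,2,9),\ (1,1,1,4,8),\ (1,1,2,3,8),\ (1,1,2,5,6),\ (1,1,4,4,5),\ (1,2,3,4,5).
$$

The first is worst for the spectral factor, while the second has the smallest product, $32$. The vector $(1,1,1,3,9)$ has the correct total and satisfies every bound in Corollary 1. Its product is $27$, so Theorem 1 excludes it.

### 4.2. Edge-Adaptive Image Weights

Let $\mathcal G$ be the 4-connected grid on $\{0,\dots,\ell-1\}^2$, with $\ell\ge2$. Take the first column together with the even rows, omitting their last pixels. This set and its complement both induce trees.

Hence $(1,\dots,1,m-r+1)$ is a profile. Among vectors of $r$ positive integers with total $m$, it has the largest maximum and the smallest product. This gives the last row of Table 1. For an $8\times8$ block, the worst-case spectral factor is exactly $50$.

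The cause is visible in a two-level image. Let $\alpha>0$, let $A$ be one side of a bond $\partial A$, and take $x=\tau\mathbf 1_A$. We show in Appendix A.2 that

$$
(\tau^2+2\alpha)\sum_{e\in\partial A}u_e^*\to1\qquad(\tau\to\infty). \tag{8}
$$

The optimum shares one unit of normalized weight along the whole contour, whereas (2) gives a full unit to every contour edge.

A larger window of fixed size cannot repair this. A *rule of radius $\rho$*, for an integer $\rho\ge0$, computes each $u_e\ge0$ from the pixels within $\ell_\infty$-distance $\rho$ of an endpoint of $e$. It may use a different function at every edge.

**Theorem 4.** *Let $\alpha>0$, $g=\rho+2$ and $\ell>4g$. Suppose that a rule of radius $\rho$ satisfies $cL^*\preceq L(u)\preceq CL^*$ for every single image, where $c>0$. Then*

$$
\frac Cc\ \ge\ \frac12\left(\left\lfloor\frac{\ell-1}{g}\right\rfloor-1\right)\left\lfloor\frac{\ell-1}{4g}\right\rfloor.
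$$

For fixed $\rho$, the right side is asymptotic to $n/(8g^2)$, while (2) achieves a factor below $n$. The proof uses high-contrast images. It concerns approximation of $L^*$ and makes no claim about denoising quality.

## 5. Conclusion

We have determined the worst-case accuracy of the tree formula for CGL estimation on every connected topology, under every monotone convex spectral loss. The answer is a maximum over merge profiles, and it is approached by single samples with widely separated scales. The spectral factor is the size of the largest bond, which no edgewise rule can improve. For interior data, we have also obtained the exact objective gap and shown that a reweighted tree formula is minimax. The exact objective gap when optimal weights may vanish remains open.

## References

[1] D. I Shuman, S. K. Narang, P. Frossard, A. Ortega, and P. Vandergheynst, "The emerging field of signal processing on graphs," *IEEE Signal Process. Mag.*, vol. 30, no. 3, 2013.

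[2] H. E. Egilmez, E. Pavez, and A. Ortega, "Graph learning from data under Laplacian and structural constraints," *IEEE J. Sel. Topics Signal Process.*, vol. 11, no. 6, 2017.

[3] K.-S. Lu and A. Ortega, "Closed form solutions of combinatorial graph Laplacian estimation under acyclic topology constraints," arXiv:1711.00213.

[4] E. Pavez and A. Ortega, "An efficient algorithm for graph Laplacian optimization based on effective resistances," arXiv:2004.08451.

[5] E. Pavez, "Laplacian constrained precision matrix estimation: existence and high dimensional consistency," *AISTATS*, 2022.

[6] M. Hentschel, S. Engelke, and J. Segers, "Statistical inference for Hüsler–Reiss graphical models through matrix completions," *J. Amer. Statist. Assoc.*, 2025.

[7] C. Améndola, J. I. Coons, A. Grosdos, and F. Röttger, "Algebraic statistics of Hüsler–Reiss graphical models in multivariate extremes," arXiv:2603.02191.

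[8] I. Echave-Sustaeta Rodríguez, A. Abiad, and F. Röttger, "Spectral sparsification of Laplacian-constrained Gaussian and Hüsler–Reiss graphical models," arXiv:2606.16681.

[9] R. Lyons, "Determinantal probability measures," *Publ. Math. IHÉS*, vol. 98, 2003.

[10] R. Lyons, "Determinantal probability: basic properties and conjectures," arXiv:1406.2707.

[11] A. Belhadji, R. Bardenet, and P. Chainais, "A determinantal point process for column subset selection," arXiv:1812.09771.

[12] R. Bhatia, *Matrix Analysis*, Springer, 1997.

[13] S. Chaiken, "A combinatorial proof of the all minors matrix tree theorem," *SIAM J. Algebraic Discrete Methods*, vol. 3, 1982.

[14] G. L. Duarte et al., "Computing the largest bond and the maximum connected cut of a graph," arXiv:2007.04513.

[15] C. Tomasi and R. Manduchi, "Bilateral filtering for gray and color images," *ICCV*, 1998.

[16] E. L. Lehmann and J. P. Romano, *Testing Statistical Hypotheses*, 3rd ed., Springer, 2005.

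## Appendix

### A.1. Averaging over Scales: Proof of Theorem 3

The function $a\mapsto\max_\sigma\Phi(d^a(\sigma))$ is convex and lower semicontinuous, and it tends to infinity with $\max_ea_e$. It therefore attains its minimum. It is also invariant under automorphisms of $\mathcal G$, so averaging a minimizer gives a constant minimizer when $\mathcal G$ is edge-transitive. By Theorem 2(a), the rule $a_e/h_e$ attains the stated value.

Conversely, let $\phi$ have worst-case loss $\Lambda<\infty$. We construct a rule $a_e/h_e$ that is no worse. The method is averaging over the scaling group, as in the Hunt–Stein theorem [16].

*Scaling.* If $h$ comes from interior data $S$ and $\theta\ge1$, then $\theta h$ comes from $\theta S+(\theta-1)\alpha I$. These data are interior, with optimum $L^*/\theta$.

*Boundedness.* By the growth assumption, the largest relative eigenvalue of the rule is at most some $C_0$ on all interior data. That eigenvalue is at least $\phi_e(h_e)\|z_e\|^2=h_e\phi_e(h_e)$. Scaling one fixed interior data set shows that

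$$
\psi_e(y):=\exp(y)\,\phi_e(\exp y)\le C_0
$$

for every $e$ and all sufficiently large $y$. Hence there is a sequence $\omega_j\to\infty$ along which the limits

$$
a_e=\lim_j\frac1{\omega_j}\int_{\omega_j}^{2\omega_j}\psi_e(y)\,dy
$$

exist for all $e$.

*Averaging.* Fix any interior data, with costs $h$ and optimum $L^*$. With spectra taken relative to this $L^*$, let

$$
\mathcal K=\{u\ge0:\Phi(\lambda(L(u)))\le\Lambda\}.
$$

This set is closed by lower semicontinuity. It is convex by Ky Fan's inequality [12]: the spectrum of a convex combination of symmetric matrices is majorized by the same combination of their ordered spectra.

Applying the rule to the costs $\exp(y)h$, for $y\ge0$, shows that

$$
\big(\exp(y)\,\phi_e(\exp(y)h_e)\big)_e=\big(\psi_e(y+\log h_e)/h_e\big)_e\in\mathcal K.
$$

The average of this vector over $y\in[\omega_j,2\omega_j]$ also lies in $\mathcal K$. Since $\psi_e$ is eventually bounded, the fixed shift $\log h_e$ changes its average by $O(1/\omega_j)$. The averages therefore converge to $a/h$, and $a/h\in\mathcal K$.

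The vector $a$ does not depend on the data. Theorem 2(a) now gives $\max_\sigma\Phi(d^a(\sigma))\le\Lambda$. ∎

### A.2. Joining Short Contours: Proofs of (8) and Theorem 4

Let $A$ and its complement be connected. For $x=\tau\mathbf 1_A$, the cost is $\bar h=\tau^2+2\alpha$ on $\partial A$ and $2\alpha$ elsewhere. For any $e\in\partial A$,

$$
1=(\xi_e^T\mathbf 1_A)^2\le R_e\,\mathbf 1_A^TL^*\mathbf 1_A\le\bar h\sum_{e'\in\partial A}u_{e'}^*.
$$

Choose $e_0\in\partial A$ with $u_{e_0}^*>0$, so that $\|z_{e_0}\|^2=\bar h$. Orient all edges of $\partial A$ away from $A$.

For $e\in\partial A$, the vector $\xi_e-\xi_{e_0}$ is a signed sum of incidence vectors along a path in $A$ and a path in its complement. These paths have at most $n$ edges in total, each with effective resistance at most $2\alpha$. Thus $\|z_e-z_{e_0}\|\le n\sqrt{2\alpha}$. For large $\tau$,

$$
1=\sum_eu_e^*(z_e^Tv_{e_0})^2\ge\big(\sqrt{\bar h}-n\sqrt{2\alpha}\big)^2\sum_{e\in\partial A}u_e^*.
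$$

The two bounds prove (8).

Now fix $\varepsilon>0$. There are finitely many bonds, so we can choose one $\tau$ for which the left side of (8) lies in $[1,1+\varepsilon]$ for all of them. Testing the hypothesis of Theorem 4 on $\mathbf 1_A$ gives

$$
c\le\bar h\sum_{e\in\partial A}u_e(\tau\mathbf 1_A)\le(1+\varepsilon)C \tag{9}
$$

for every side $A$ of a bond.

Put $n_1=\lfloor(\ell-1)/g\rfloor-1$ and $n_2=\lfloor(\ell-1)/(4g)\rfloor$. For $1\le i\le n_1$ and $0\le j<n_2$, consider the vertical pixel segment

$$
B_{ij}=\{ig\}\times[\,4gj+g,\ 4gj+3g\,].
$$

It is one side of a bond. Call an edge of $\partial B_{ij}$ *low* if its endpoint in $B_{ij}$ has height at most $4gj+2g$, and *high* otherwise. For the image $\tau\mathbf 1_{B_{ij}}$, one of these two classes contributes at least $c/2$ to the middle term of (9). Select such a class for each segment.

Let $A$ be the union of:

- column $0$;
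- the rows at heights $4gj$, for $0\le j\le n_2$, without their last pixels;
- the segments $B_{ij}$, each extended upward to height $4g(j+1)$ if its low class was selected, and downward to height $4gj$ otherwise.

The set $A$ is connected, and so is its complement. Indeed, within each strip between consecutive chosen rows, every extended segment leaves a gap of $g-1\ge1$ pixels in its column, and both adjacent columns are free. Each strip is therefore connected to the last column, which is entirely free. So is any region above the top chosen row.

The window of a selected edge lies within distance $\rho+1=g-1$ of its endpoint in $B_{ij}$. It therefore misses column $0$, the chosen rows, the other extended segments and the extension of $B_{ij}$. The images $\tau\mathbf 1_A$ and $\tau\mathbf 1_{B_{ij}}$ agree on this window, so the edge belongs to $\partial A$ and keeps its weight.

The selected classes are disjoint. Applying (9) to $A$ gives $n_1n_2\,c/2\le(1+\varepsilon)C$. Letting $\varepsilon\to0$ proves the theorem. ∎
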